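# Estimation of a Projection-Pursuit Regression Model with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (1991) showed that a sum of at most $d$ well-separated ridge functions of smoothness $p>1/2$ on $R^d$ can be estimated with squared error of order $n^{-2p/(2p+1)}$. We show that this freedom from the dimension does not extend to estimators with little memory. Let $d\ge2$, let the design density be bounded away from zero and infinity on a ball, and let the conditional variance be bounded. Suppose that the sample is read $\ell$ times and that $S$ bits are kept between observations. Up to powers of $\log n$, the minimax integrated squared error over a smaller ball is
$$n^{-2p/(2p+1)}+S^{-2p}+(n\ell S)^{-2p/(2p+d)}$$
in three cases: one pass with $d\le 2p+1$; one pass with $S\le n^{2p/d}$; and any number of passes with $d\le 2p$. For $d\le 2p+1$, the one-pass memory needed for Chen's rate is therefore $n^{(d-1)/(2p+1)}$ bits, against $n^{1/(2p+1)}$ for an additive model. For larger $d$ it lies between $n^{2p/(2p+1)}$ and $n^{(2p+1/2)/(2p+1)}$. The lower bounds hold already for one ridge function, a uniform design and normal errors.

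*Key words and phrases.* Projection pursuit, additive models, minimax lower bound, streaming algorithms, curse of dimensionality.

## 1. Introduction

A regression function on $R^d$ that is known only to have smoothness $p$ cannot be estimated from $n$ observations with squared error of smaller order than $n^{-2p/(2p+d)}$ [Stone (1982)]. Structural assumptions can remove $d$ from the exponent. Stone (1985) obtained the univariate rate $n^{-2p/(2p+1)}$ for additive models. Chen (1991) obtained the same rate when $m(\mathbf x)=E(Y\mid \mathbf X=\mathbf x)$ has the form
$$m(\mathbf x)=\mu_0+\sum_{k=1}^{K_0}\theta_k(\beta_k^T\mathbf x),\qquad K_0\le d,\tag{1}$$
with unknown unit vectors $\beta_k$ subject to an angle constraint. That constraint can be dropped at the cost of at most a logarithm [Györfi, Kohler, Krzyżak and Walk (2002), Chapter 22; Baraud and Birgé (2014)]. In terms of sample size, then, ignorance of the directions is almost free.

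Chen's procedure returns to the whole sample for each candidate set of directions, and his Remark 1 notes the burden of this search. Known directions require much less. For univariate and additive models, the optimal rate can be reached by reading the data once and keeping about $n^{1/(2p+1)}$ numbers [Zhang and Simon (2022); see also Quan and Lin (2022)]. We ask whether Chen's theorem can be strengthened in the same way.

For $d\ge3$ it cannot. At resolution $1/N$ there are about $N^{d-1}$ distinguishable directions, and Chen's rate corresponds to $N=n^{1/(2p+1)}$. We prove that, up to logarithms, a one-pass estimator attaining this rate must keep at least $\min(N^{d-1},N^{2p})$ bits. No computational conjecture is involved. We also construct an estimator for (1) that uses about $N^{d-1}$ bits, whatever the value of $K_0$. In the three cases listed in the abstract, this determines the whole trade-off between sample size, passes and memory.

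The lower bound rests on an inequality for identifying one of $M$ orthogonal perturbations, of relative size $\varepsilon$, of a fixed distribution. Memory bounds for statistical problems go back to Shamir (2014), Steinhardt and Duchi (2015) and Raz (2018). Two lines of work are closest to ours.

(i) Dagan and Shamir (2018) prove $n\ell S\gtrsim M/\varepsilon^2$, up to logarithms. For orthogonal families they require $\varepsilon\lesssim M^{-3}$, which in our construction would mean $d\le p/3$. They leave the true range of validity open.

(ii) For parity with noise, Garg, Kothari, Liu and Raz (2021) proved a memory bound proportional to $\varepsilon^{-1}$ and conjectured $\varepsilon^{-2}$. The conjecture is settled in the recent preprints arXiv:2612.49123 and arXiv:2612.50783. The parity theorem of the latter has the correct logarithmic factors and covers $n\le M^b$ with $b<1/2$.

Our sharp rates need the exact power of $M$ when $n$ is of order $M$ or larger. Proposition 1 gives, for one pass and every bounded orthogonal family,
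$$S\gtrsim\varepsilon^{-2}\min(1,M/n)$$
up to logarithms, with no relation assumed among $\varepsilon$, $M$ and $n$.

Section 2 defines the memory constraint and the estimator. Section 3 states the conditions and results. Section 4 treats the identification problem, and Section 5 proves the two theorems. The proofs of three lemmas are postponed to Section 6.

## 2. Estimation scheme

Let $Z_i=(\mathbf X_i,Y_i)$, $1\le i\le n$, be independent and identically distributed. An *$(\ell,S)$-procedure* reads $Z_1,\dots,Z_n$ in this order $\ell$ times and has a state in $\{0,1\}^S$. Each new state is an arbitrary measurable function of the old state, the current observation, the time and a random seed. The seed is independent of the data and is not charged to memory. The output is a function of the last state and the seed. Running time is unrestricted.

Let $C$ and $U$ be the balls of radii 1 and 2 about the origin. Let $\lambda$ be the uniform distribution on $Q=[-\pi,\pi]^d$, and let $\|\cdot\|$ be the norm of $L^2(\lambda)$. Write $L=\log n$, $J=\lceil L^2\rceil$ and $e_\omega(\mathbf x)=\exp(i\omega^T\mathbf x)$ for $\omega\in\mathbb Z^d$. The letters $c,c'$ denote positive constants that may change from line to line.

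Fix $\chi:R^d\to[0,1]$, equal to 1 on $C$ and to 0 outside $U$, whose Fourier transform satisfies $|\hat\chi(\xi)|\le c\exp(-|\xi|^{1/2})$. Any Gevrey cutoff of order less than 2 will do.

Each observation is first transformed by tossing a fair coin. If it shows heads and $\mathbf X\in U$, put
$$(\mathbf X',Y')=\big(\mathbf X,\ \chi(\mathbf X)Y1\{|Y|\le n\}\big).$$
Otherwise draw $\mathbf X'$ uniformly from $Q\setminus U$ and put $Y'=0$.

For an integer $1\le N\le n^{1/(2p+1)}$, let $\mathscr A$ be a $1/N$-net of the unit sphere with at most $cN^{d-1}$ points. To each $\alpha\in\mathscr A$ attach the tube of frequencies
$$T_\alpha=\{\omega\in\mathbb Z^d:\ |\omega-t\alpha|\le L^3\text{ for some }|t|\le N\}.$$
Each tube has at most $N_1=cNL^{3d}$ elements. Set
$$\nu=\lceil L^3N_1N^{2p}\rceil,\qquad \nu'=\lceil L^{3d+5}N_1^{1/2}N^{2p}\rceil .$$

Divide the sample into $J$ consecutive segments of length $\lfloor n/J\rfloor$. Start from $F_0=0$ and $\Omega_0=\emptyset$. Stage $j$ uses only segment $j$. For a batch of observations from that segment, let $\hat b(\omega)$ be the batch average of $[Y'-F_{j-1}(\mathbf X')]\bar e_\omega(\mathbf X')$. The stage has two steps.

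1. *Search.* For each $\alpha$, compute $J$ independent copies of a statistic $V_\alpha$, described below, without using the last $\nu$ observations of the segment. The score of $\alpha$ is the $\lceil J/10\rceil$th largest copy. Let $\hat\alpha$ have the highest score, and put $\Omega_j=\Omega_{j-1}\cup T_{\hat\alpha}$.

2. *Update.* Compute $\hat b$ from the last $\nu$ observations, and put
$$F_j=F_{j-1}+\frac1{2f_1}\sum_{\omega\in\Omega_j}\hat b(\omega)e_\omega ,$$
where $f_1$ is the density bound in Condition 1.

The estimate is $\hat m=\operatorname{Re}F_J$.

There are two versions of the search. The *search by counters* uses
$$V_\alpha=\Big|\sum_{\omega\in T_\alpha}\sigma_\omega\hat b(\omega)\Big|,$$
with a batch of size $\nu$ and independent random signs $\sigma_\omega$. Each copy needs one running sum. As many directions as memory permits are scored at once, and only the best so far is retained. The *search by storage* keeps $2J$ batches of size $\nu'$ in memory and uses
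$$V_\alpha=\operatorname{Re}\sum_{\omega\in T_\alpha}\hat b'(\omega)\overline{\hat b''(\omega)},$$
where $\hat b'$ and $\hat b''$ come from different batches.

REMARK 1. Directions are added one at a time, as in Friedman and Stuetzle (1981). The update is a form of gradient pursuit [Blumensath and Davies (2008)]. Estimating a norm with random signs is due to Alon, Matias and Szegedy (1999). As in Chen (1991), data from a neighborhood of $C$ are used to estimate $m$ on $C$.

## 3. Main results

Fix $d\ge2$ and $p>1/2$, and put $q=\lceil p\rceil-1$. For given positive $c_1$ and $c_2$, let $\Theta_p$ consist of the functions on $R$ with $|\theta|\le c_1$ and $|\theta^{(q)}(u)-\theta^{(q)}(u')|\le c_2|u-u'|^{p-q}$.

CONDITION 1. On $U$, the law of $\mathbf X$ has a density with respect to $\lambda$ with values in $[f_0,f_1]$, where $0<f_0\le1\le f_1$.

CONDITION 2. The function $m$ has the form (1), with $|\mu_0|\le c_1$ and every $\theta_k\in\Theta_p$.

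CONDITION 3. $\operatorname{Var}(Y\mid\mathbf X)\le c_3$, where $c_3\ge1$.

Define
$$\mathcal R(n,\ell,S)=\inf_{\hat m}\ \sup\ E\int_C(\hat m-m)^2\,d\lambda ,$$
where the infimum is over $(\ell,S)$-procedures and the supremum is over distributions satisfying Conditions 1–3. The constants $c$, $\kappa$ and $n_0$ below depend only on $d$, $p$ and the constants in these conditions.

THEOREM 1. *Put $r_\ell=S^{-1}$ if $\ell=1$ and $r_\ell=(n\ell S)^{-1/2}$ if $\ell\ge2$. For $n\ge n_0$ and all $\ell,S\ge1$,*
$$\mathcal R(n,\ell,S)\ge c\Big[n^{-2p/(2p+1)}+S^{-2p}+L^{-11}\min\big\{(n\ell S)^{-2p/(2p+d)},\,r_\ell\big\}\Big].$$
*This remains true if it is known that $K_0=1$, that $\mathbf X$ has law $\lambda$, and that $Y-m(\mathbf X)$ is standard normal and independent of $\mathbf X$.*

THEOREM 2. *For $n\ge n_0$ and all $\ell,S\ge1$,*
$$\mathcal R(n,\ell,S)\le L^{\kappa}\Big[n^{-2p/(2p+1)}+S^{-2p}+\min\big\{(n\ell S)^{-2p/(2p+d)},\,S^{-4p/(4p+1)}\big\}\Big].$$

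COROLLARY. *Up to powers of $\log n$,*
$$\mathcal R(n,\ell,S)\asymp n^{-2p/(2p+1)}+S^{-2p}+(n\ell S)^{-2p/(2p+d)}$$
*in each of the following cases:* (i) *$\ell=1$ and $S\le n^{2p/d}$;* (ii) *$\ell=1$ and $d\le2p+1$;* (iii) *$d\le 2p$.*

PROOF. The inequality $(nS)^{-2p/(2p+d)}\le S^{-1}$ is equivalent to $S\le n^{2p/d}$, which gives (i). If $S>n^{2p/d}$ and $d\le2p+1$, then $(nS)^{-2p/(2p+d)}<n^{-2p/d}\le n^{-2p/(2p+1)}$, which gives (ii). For (iii), use (ii) and $2p/(2p+d)\ge1/2$. □

REMARK 2. The three terms are the costs of estimating the ridge functions, recording them and finding their directions. The third is Stone's $d$-dimensional rate with $n\ell S$ in place of $n$. It disappears when the directions are known: omit the search, and let $\Omega_0$ be the union of the tubes in Lemma 2.

REMARK 3. Take $p=2$ and one pass, and ignore logarithms. The memory needed for the rate $n^{-4/5}$ is as follows.

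| Model | Bits |
|---|---|
| additive, any $d$; or (1) with $d=2$ | $n^{1/5}$ |
| (1) with $d=3$ | $n^{2/5}$ |
| (1) with $d=4$ | $n^{3/5}$ |
| (1) with $d=5$ | $n^{4/5}$ |
| (1) with $d\ge6$ | between $n^{4/5}$ and $n^{9/10}$ |

With only the $n^{1/5}$ bits that suffice for an additive model, the minimax rate under (1) is $n^{-24/(5d+20)}$ for $2\le d\le20$.

REMARK 4. Outside cases (i)–(iii) the bounds need not match, and we do not determine the exact rate in general. For one pass, the only discrepancy in powers is that between $S^{-1}$ and $S^{-4p/(4p+1)}$. The logarithmic factors have not been optimized.

## 4. Identification of a weak perturbation

In this section $n,M\ge2$, $H=\log(nM)$, and all constants are absolute. Let $P_0$ be a probability measure on an arbitrary space. Let $\varphi_1,\dots,\varphi_M$ satisfy
$$|\varphi_v|\le1,\qquad E_0\varphi_v=0,\qquad E_0\varphi_v\varphi_{v'}=0\quad(v\ne v').\tag{2}$$
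For $0<\varepsilon\le1$, let $P_v$ have density $1+\varepsilon\varphi_v$ with respect to $P_0$.

PROPOSITION 1. *Let $A_1,\dots,A_M$ be events determined by the last state and the seed of an $(\ell,S)$-procedure. Put*
$$\gamma=\varepsilon^2\ell SH^7\Big(\frac nM+1+n\varepsilon^2\,1\{\ell\ge2\}\Big).$$
*Then*
$$\frac1M\sum_vP_v^n(A_v)\le\frac2M\sum_vP_0^n(A_v)+c\,(\gamma+M^{-1})^{1/2}.$$

The following lemma limits what a short message can retain about a vector martingale. It is proved in Section 6. We write $|g|_1$ and $|g|_2$ for the usual norms on $R^M$.

LEMMA 1. *Let $\xi_1,\dots,\xi_k$, $k\le2n$, be martingale differences for a filtration $(\mathscr F_u)$, with values in $[-1,1]^M$ and with $E(\langle g,\xi_u\rangle^2\mid\mathscr F_{u-1})\le|g|_2^2$ for all $g$. Let $\tau$ be a random variable with at most $2^B$ values, $B\ge1$, and put $\Delta=E(\sum_u\xi_u\mid\tau)$. With probability at least $1-(nM)^{-2}$,*
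$$\langle g,\Delta\rangle^2\le cBH^4\big(k|g|_2^2+|g|_1^2\big)\qquad\text{for all }g\in R^M .$$

To use the lemma we need bounded likelihood ratios. For one pass we obtain them by truncating on every dyadic time interval. The lemma then shows that the truncation affects few indices $v$.

PROOF OF PROPOSITION 1. Condition on the seed. We may assume that $\gamma+M^{-1}$ is below a small constant. Expectations are taken under $P_0$.

*One pass.* Append observations that the procedure ignores, so that their total number is $2^h<2n$. Put $\delta=1/h$, and let $W_u$ be the state after observation $u$.

Fix $v$. For dyadic intervals $I=(s,t]\subset(0,2^h]$, define recursively
$$R_I^\circ=\begin{cases}E\big(1+\varepsilon\varphi_v(Z_t)\mid W_s,W_t\big),&|I|=1,\\ E\big(R_{I'}R_{I''}\mid W_s,W_t\big),&I\text{ has halves }I',I'',\end{cases}\qquad R_I=\min(R_I^\circ,1+\delta).$$
Then
$$0\le R_I^\circ-R_I\le2\cdot1\{R_I^\circ>1+\delta\}.$$

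Given $I=(s,t]$ and $s\le u\le t$, let $\Lambda_u$ be the product of $R_G$ over the maximal dyadic subintervals $G$ of $(s,u]$. Thus $\Lambda_s=1$, $\Lambda_t=R_I$ and $0\le\Lambda_u\le(1+\delta)^h\le e$. Also, $\Lambda_u$ is a function of $Z_1,\dots,Z_u$. For $u\in I$ put
$$\Xi_u=\sum_{G=(s',u]}\Lambda_{s'}(R_G^\circ-R_G)\ge0,$$
where the sum is over the dyadic subintervals of $I$ that end at $u$. We claim that, for every bounded function $\Psi$ of $(W_s,W_u,Z_{u+1},Z_{u+2},\dots)$,
$$E\big[\Lambda_{u-1}(1+\varepsilon\varphi_v(Z_u))\Psi\big]=E\big[(\Lambda_u+\Xi_u)\Psi\big].\tag{3}$$

To see this, let $G=(s',u]$ be one of those subintervals, and condition on $W_u$ and the observations outside $G$. This fixes $\Lambda_{s'}$ and $\Psi$. By independence, the conditional law of the observations in $G$ depends only on $(W_{s'},W_u)$.

For $G=\{u\}$, we may therefore replace $1+\varepsilon\varphi_v(Z_u)$ on the left of (3) by $R_G^\circ=R_G+(R_G^\circ-R_G)$. The second part contributes a term of $\Xi_u$. Suppose that $G$ is the right half of a dyadic interval $G^+=(s'',u]\subset I$ with left half $G^-$. The first part is then $\Lambda_{s'}R_G=\Lambda_{s''}R_{G^-}R_G$, and the same conditioning for $G^+$ replaces it by $\Lambda_{s''}R_{G^+}^\circ$. Continue in this way. At the largest interval ending at $u$ we have $\Lambda_{s'}R_G=\Lambda_u$. This proves (3).

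We use (3) twice. First take $I=(0,2^h]$. Let $\pi_u(w)$ be the probability of $A_v$ when the procedure starts from state $w$ at time $u$ and receives observations from $P_v$. Then
$$\pi_{u-1}(W_{u-1})=E\big[(1+\varepsilon\varphi_v(Z_u))\pi_u(W_u)\mid Z_1,\dots,Z_{u-1}\big].$$
Hence (3), with $\Psi=\pi_u(W_u)$, gives
$$E\Lambda_{u-1}\pi_{u-1}(W_{u-1})\le E\Lambda_u\pi_u(W_u)+E\,\Xi_u .$$
Summing over $u$, and displaying the dependence on $v$, we get
$$P_v^n(A_v)\le2P_0^n(A_v)+2e\sum_G\Pr\big(R_G^\circ(v)>1+\delta\big),\tag{4}$$
where $G$ ranges over all dyadic intervals.

Next take any dyadic $I=(s,t]$. Sum (3) over $u\in I$, with $\Psi$ an arbitrary function of $(W_s,W_t)$. Since $\Xi_t\ge R_I^\circ-R_I$,
$$R_I^\circ(v)-1\le e\,\varepsilon\, E\Big(\sum_{u\in I}\xi_u(v)\Bigm| W_s,W_t\Big),\qquad \xi_u(v)=e^{-1}\Lambda_{u-1}(v)\varphi_v(Z_u).\tag{5}$$
By (2), the vectors $\xi_u$ satisfy the hypotheses of Lemma 1, with $\tau=(W_s,W_t)$ and $B=2S$.

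Let $g$ be the indicator of $\{v:R_I^\circ(v)>1+\delta\}$, and let $M_I$ be the size of this set. By (5), Lemma 1 and $\delta\ge c/H$, with probability at least $1-(nM)^{-2}$,
$$M_I^2\le c\varepsilon^2SH^6\big(|I|M_I+M_I^2\big).$$
Because $\gamma$ is small, the last term can be absorbed on the left. Thus
$$EM_I\le c\varepsilon^2SH^6|I|+M(nM)^{-2}.$$
There are fewer than $4n$ dyadic intervals, and their total length is at most $cnH$. Therefore $M^{-1}\sum_IEM_I\le c(\gamma+M^{-1})$. Averaging (4) over $v$ completes this case.

*Several passes.* We use the product structure of communication protocols, as in Braverman et al. (2016) and Dagan and Shamir (2018). Put $k=\lfloor(100\varepsilon^2H)^{-1}\rfloor\ge1$. Divide the sample into at most $c(1+n\varepsilon^2H)$ consecutive blocks $I$ of length at most $k$.

Let $\Pi_I(v)$ be the running product of $1+\varepsilon\varphi_v(Z_u)$ over $I$, stopped when it first exceeds 2. It is a probability density bounded by 4. Stopping requires a partial sum of the $\varepsilon\varphi_v(Z_u)$ to exceed $\log2$. Under $P_v$ each term has mean at most $\varepsilon^2$, so the maximal form of Hoeffding's inequality bounds the probability of stopping by $(nM)^{-3}$. Thus the law with density $\prod_I\Pi_I(v)$ is within $M^{-1}$ of $P_v^n$ in total variation.

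Let $\tau_I$ list the $2\ell$ states with which the procedure enters and leaves $I$. A possible value of $(\tau_I)_I$ occurs exactly when, in every block, the observations carry each entering state to the corresponding leaving state. This event is a product over blocks, and its factor for $I$ depends only on $\tau_I$.

Put $R_I(v)=E(\Pi_I(v)\mid\tau_I)$. If any chosen set of blocks is given the densities $\Pi_I(v)$, the likelihood ratio of $(\tau_I)_I$ is therefore the product of the corresponding $R_I(v)$. Taking one block or two, we see that the variables $x_I=R_I(v)-1$ are centered and orthogonal.

For any numbers $x_I\ge-1$,
$$1-\prod_I(1+x_I)\le\Big|\sum_Ix_I\Big|+4\sum_Ix_I^2 .$$
This is trivial if $\sum x_I^2\ge1/4$, and otherwise it follows from $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. With $\zeta_v=\sum_IEx_I^2$, we conclude that
$$P_v^n(A_v)\le P_0^n(A_v)+\zeta_v^{1/2}+4\zeta_v+M^{-1}.$$

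The increments of the stopped products, divided by $2\varepsilon$, satisfy the hypotheses of Lemma 1 with $B=2\ell S$. Take $g=\Delta$ and use $|g|_1^2\le M|g|_2^2$. This gives
$$\frac1M\sum_vE(R_I(v)-1)^2\le c\varepsilon^2\ell SH^4\Big(\frac{|I|}M+1\Big)+9(nM)^{-2}.$$
Summing over blocks yields $M^{-1}\sum_v\zeta_v\le c(\gamma+M^{-1})$. Jensen's inequality finishes the proof. □

## 5. Proofs of Theorems 1 and 2

PROOF OF THEOREM 1. Let $\mathbf X$ have law $\lambda$, and let the errors be independent standard normal. It suffices to obtain each term separately.

The first term is the univariate lower bound of Stone (1982), applied to functions of $x_1$. For the second, the usual construction from disjoint bumps and the Varshamov–Gilbert bound gives $2^{S+1}$ functions $\theta(x_1)$, $\theta\in\Theta_p$, at mutual $L^2(C)$ distances at least $cS^{-p}$. Given the seed, the procedure has at most $2^S$ outputs. At least half of these functions are thus at distance $cS^{-p}/2$ or more from every output.

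For the third term, let $r$ be the minimum in the statement. We may assume $r\ge1/n$, since otherwise the first term dominates. Put
$$N=\big\lceil(L^{11}/r)^{1/(2p)}\big\rceil,\qquad a=c_0N^{-p}.$$
Let $\omega_1,\dots,\omega_M$ be the vectors in $\{1,\dots,N\}^d$ whose coordinates have greatest common divisor 1. Any two of them are linearly independent, and
$$N^d\ge M\ge N^d\Big(1-\sum_{i\ge2}i^{-2}\Big)\ge N^d/3 .$$
For $c_0$ small, $m_v(\mathbf x)=a\cos(\omega_v^T\mathbf x)$ satisfies Condition 2 with $K_0=1$.

Let $\eta$ be the standard normal density, and define
$$\bar\eta(y)=\frac1{2\pi}\int_0^{2\pi}\eta(y-a\cos u)\,du,\qquad\psi(u,y)=\Big[\frac{\eta(y-a\cos u)}{\bar\eta(y)}-1\Big]1\{|y|\le L\}.$$
For $|y|\le L$, the function $\log\eta(y-a\cos u)$ varies by at most $3aL$ as $u$ varies. Hence $|\psi|\le\varepsilon:=6aL\le1$ for large $n$. Also $\int_0^{2\pi}\psi(u,y)\,du=0$ for every $y$.

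Take $P_0=\lambda\otimes\bar\eta(y)\,dy$ and $\varphi_v(\mathbf x,y)=\varepsilon^{-1}\psi(\omega_v^T\mathbf x,y)$. For $v\neq v'$, the variables $\omega_v^T\mathbf X$ and $\omega_{v'}^T\mathbf X$ are independent and uniform modulo $2\pi$. Thus (2) holds. The probability measure $P_v$ agrees on $\{|y|\le L\}$ with the regression model for $m_v$. Their $n$-fold products therefore differ in total variation by at most $2n\exp(-(L-1)^2/2)=o(1)$.

We have $H\le cL$, $\varepsilon^2\le crL^{-9}$ and $M\ge r^{-d/(2p)}/3$. Consequently
$$\gamma\le cL^{-2}\big[n\ell S\,r^{(2p+d)/(2p)}+\ell Sr+n\ell Sr^2\,1\{\ell\ge2\}\big]\le cL^{-2}.$$
The last step uses the definition of $r$ and, when $\ell\ge2$, the inequality $\ell Sr\le n\ell Sr^2$. Moreover $M\to\infty$, uniformly in $\ell$ and $S$.

Let
$$A_v=\Big\{\int_C(\hat m-m_v)^2d\lambda\le\tfrac14\int_Cm_v^2\,d\lambda\Big\}.$$
The integral $\int_C\cos^2(\omega^T\mathbf x)\,d\lambda$ is positive and continuous in $\omega$, and it tends to $\lambda(C)/2$ at infinity. So $\int_Cm_v^2\,d\lambda\ge ca^2$. On $A_v$ it follows that
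$$\|\hat m1_C\|\le\tfrac32a,\qquad\int_C\hat m\cos(\omega_v^T\mathbf x)\,d\lambda\ge ca .$$
By Bessel's inequality, only a bounded number of the $A_v$ can occur together. Thus $M^{-1}\sum_vP_0^n(A_v)\le c/M$.

Proposition 1 now shows that, for $n\ge n_0$, some $A_v$ has probability at most $1/2$ under the regression model for $m_v$. The risk there is at least $ca^2\ge c'rL^{-11}$. □

We turn to the scheme of Section 2. Put $\rho=N^{-p}$ and $F(\mathbf x)=E(Y'\mid\mathbf X'=\mathbf x)$. Since $\lambda(U)<1/2$, the density $f$ of $\mathbf X'$ with respect to $\lambda$ lies in $[f_0/2,2f_1]$ throughout $Q$. Conditions 2 and 3 give $E(Y'^2\mid\mathbf X')\le c$ and $|F-\chi m|\le c/n$.

Let $D_j=\int|F-F_j|^2f\,d\lambda$. At stage $j$, given the earlier stages, $\hat b(\omega)$ has mean
$$b(\omega)=\int(F-F_{j-1})\bar e_\omega f\,d\lambda .$$
Write $|b|_T^2=\sum_{\omega\in T}|b(\omega)|^2$. The next two lemmas assume Conditions 1–3 and $n\ge n_0$, and are proved in Section 6.

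LEMMA 2. *There is a trigonometric polynomial $F^*$, with frequencies in a union of at most $d$ tubes, such that $\sup_Q|F-F^*|\le c\rho$.*

LEMMA 3. *For either search, with conditional probability at least $1/2$ given the earlier stages,*
$$\max_\alpha|b|^2_{T_\alpha}\le c|b|^2_{T_{\hat\alpha}}+c(D_{j-1}+\rho^2)/L .$$

PROOF OF THEOREM 2. *The risk.* Let $\Omega^*$ be the union of $\Omega_{j-1}$ and the tubes of Lemma 2. The frequencies of $w=F^*-F_{j-1}$ lie in $\Omega^*$, so
$$|b|_{\Omega^*}\|w\|\ge\operatorname{Re}\int(F-F_{j-1})\bar wf\,d\lambda\ge\tfrac12f_0\|w\|^2-c\rho\|w\| .$$
It follows that
$$D_{j-1}\le c(\|w\|^2+\rho^2)\le c\Big(|b|^2_{\Omega_{j-1}}+d\max_\alpha|b|_{T_\alpha}^2+\rho^2\Big).$$
On the event of Lemma 3, and for large $n$, this gives
$$D_{j-1}\le c\big(|b|^2_{\Omega_j}+\rho^2\big).\tag{6}$$

Expanding the square in $D_j$ and using $f\le2f_1$, we have on every outcome
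$$D_j\le D_{j-1}-\frac1{2f_1}\Big(|b|^2_{\Omega_j}-|\hat b-b|^2_{\Omega_j}\Big).\tag{7}$$
The update batch is independent of $\Omega_j$. Hence the conditional mean of $|\hat b-b|_{\Omega_j}^2$ is at most
$$cJN_1(1+D_{j-1})/\nu\le c(D_{j-1}+\rho^2)/L .$$
Together with (6) and (7), this yields $ED_j\le(1-c')ED_{j-1}+c\rho^2$. Since $D_0\le c$ and $J\ge L^2$, we get $ED_J\le c\rho^2$. The risk of $\hat m$ on $C$ is therefore at most $cN^{-2p}$.

*The resources.* Each stage multiplies $n+\sup|F_j|$ by at most a fixed power of $n$. All stored numbers, and the Lipschitz constants of the statistics as functions of the stored observations, are thus at most $\exp(cL^3)$. Round stored numbers to multiples of $\exp(-L^4)$, so that each takes $O(L^4)$ bits. Given $F_{j-1}$, rounding changes each $V_\alpha$ and the update vector by at most $n^{-2}$. As $\rho^2\ge1/n$, this is absorbed by the error terms above and in the proof of Lemma 3.

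The current estimate has at most $JN_1$ coefficients. In the search by counters, a group of directions is scored from $J\nu$ observations, with $J$ counters for each direction. If $\ell<2J$, perform all stages in one pass. Otherwise allow each stage $\lfloor\ell/J\rfloor$ passes over its segment, scoring new directions in each pass and updating in the last. Since $|\mathscr A|\le cN^{d-1}$, this is an $(\ell,S)$-procedure provided that, for a suitable constant $\kappa_0$,
$$n\ge L^{\kappa_0}N^{2p+1},\qquad S\ge L^{\kappa_0}N,\qquad n\ell S\ge L^{\kappa_0}N^{2p+d}.$$
The search by storage needs one pass, the first of these inequalities and $S\ge L^{\kappa_0}N^{2p+1/2}$. One of the two versions is therefore available for
$$N=\Big\lfloor L^{-\kappa_0}\min\Big\{n^{1/(2p+1)},\ S,\ \max\big[(n\ell S)^{1/(2p+d)},S^{2/(4p+1)}\big]\Big\}\Big\rfloor,$$
unless this number is zero. In that case the estimate $\hat m=0$ satisfies the asserted bound. □

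## 6. Proofs of Lemmas 1, 2 and 3

PROOF OF LEMMA 1. We first show that, on an event $\mathscr E$ of probability at least $1-(nM)^{-6}$,
$$\sum_u\langle g,\xi_u\rangle^2\le cH^3\big(k|g|_2^2+|g|_1^2\big)\qquad\text{for all }g.\tag{8}$$
This is a martingale version of the upper restricted isometry bound. As in Rudelson and Vershynin (2008) and Haviv and Regev (2016), we use Maurey's sampling argument.

Let $t$ range over $2^{-i}$, $0\le i\le\lceil\log_2k\rceil$, and put $k_t=\lceil18t^{-2}\log(8k)\rceil$. Let $\mathscr G_t$ be the set of averages of $k_t$ signed coordinate vectors, so that $|\mathscr G_t|\le(2M)^{k_t}$. For $g'\in\mathscr G_t$, put
$$\iota_u=1\{|\langle g',\xi_u\rangle|>2t/3\},\qquad \bar\iota_u=E(\iota_u\mid\mathscr F_{u-1}).$$
Then $E\exp(\sum\iota_u-2\sum\bar\iota_u)\le1$. By Markov's inequality and a union bound, there is an event $\mathscr E$ of the required probability on which
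$$\sum_u\iota_u\le2\sum_u\bar\iota_u+cH^2t^{-2}\qquad\text{for all }t\text{ and all }g'\in\mathscr G_t.\tag{9}$$

Fix an outcome in $\mathscr E$, and let $\Gamma_u$ be the conditional law of $\xi_u$ given $\mathscr F_{u-1}$. Let $|g|_1=1$. Form $g'$ by averaging $k_t$ independent signed coordinate vectors, choosing coordinate $v$ with probability $|g_v|$ and giving it the sign of $g_v$. For each $\xi\in[-1,1]^M$, Hoeffding's inequality gives
$$\Pr\big(|\langle g-g',\xi\rangle|>t/3\big)\le 1/(4k).$$
Hence, for some $g'\in\mathscr G_t$, the set $\{\xi:|\langle g-g',\xi\rangle|>t/3\}$ has mass at most $1/2$ under the sum of the $\Gamma_u$ and the point masses at the $\xi_u$. In particular, it contains no $\xi_u$.

For this $g'$, Chebyshev's inequality gives $\sum\bar\iota_u\le\frac12+9k|g|_2^2t^{-2}$. By (9),
$$t^2\,\#\{u:|\langle g,\xi_u\rangle|>t\}\le18k|g|_2^2+cH^2 .$$
Since $x^2\le k^{-2}+4\sum_tt^21\{|x|>t\}$ for $|x|\le1$, summation over $t$ and homogeneity prove (8).

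Call a value $w$ of $\tau$ good if
$$\Pr(\tau=w)\ge2^{-B}(nM)^{-3}\quad\text{and}\quad\Pr(\mathscr E^c\mid\tau=w)\le1/k .$$
The probability that $\tau$ is not good is at most $(nM)^{-3}+k(nM)^{-6}\le(nM)^{-2}$.

Fix $g$ and write $x_u=\langle g,\xi_u\rangle$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$, gives
$$E\exp\Big(\sum_ux_u-\tfrac12\sum_ux_u^2\Big)\le\exp(k|g|_2^2/2).$$
Apply Jensen's inequality conditionally on a good value $\tau=w$. Use (8) on $\mathscr E$, and use $\sum x_u^2\le k|g|_1^2$ off it. This gives
$$\begin{aligned}\langle g,\Delta(w)\rangle&\le\tfrac12E\Big(\sum_ux_u^2\Bigm|\tau=w\Big)+\tfrac12k|g|_2^2-\log\Pr(\tau=w)\\&\le cH^3\big(k|g|_2^2+|g|_1^2\big)+cBH .\end{aligned}$$
The set of good values does not depend on $g$. Replacing $g$ by its best real multiple proves the lemma. □

PROOF OF LEMMA 2. Absorb $\mu_0$ into $\theta_1$, and consider one term $\theta(\beta^T\mathbf x)$. Multiplying $\theta$ by a fixed smooth, compactly supported function equal to 1 on $[-2,2]$ leaves $\chi(\mathbf x)\theta(\beta^T\mathbf x)$ unchanged. It changes the Hölder bounds only by a constant.

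Convolve the result, at scale $1/N$, with a Schwartz kernel whose Fourier transform is supported in $[-1,1]$ and equals 1 near zero. By Taylor's formula, this gives a function
$$\theta_N(u)=\int_{-N}^Nz(t)e^{itu}\,dt,\qquad|z|\le c,\qquad\sup|\theta-\theta_N|\le cN^{-p}.$$
The Fourier coefficient of $\chi(\mathbf x)\theta_N(\beta^T\mathbf x)$ at $\omega$ is a constant multiple of $\int_{-N}^N z(t)\hat\chi(\omega-t\beta)\,dt$.

Choose $\alpha\in\mathscr A$ with $|\alpha-\beta|\le1/N$. If $\omega\notin T_\alpha$, then $|\omega-t\beta|\ge L^3-1$ for all $|t|\le N$. The moduli of the coefficients outside $T_\alpha$ therefore sum to at most
$$cN\exp(-L^{3/2}/2)\le c/n .$$
Discard these coefficients and add the $K_0$ resulting polynomials. Since $|F-\chi m|\le c/n\le c\rho$, the lemma follows. □

PROOF OF LEMMA 3. Condition on the earlier stages. Put $D=D_{j-1}+\rho^2$ and $\tilde Y=Y'-F_{j-1}(\mathbf X')$. Then
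$$E|\tilde Y|^2\le c(1+D_{j-1})\le cD\rho^{-2}.$$

*Search by counters.* Let $\Sigma_\alpha=\sum_{\omega\in T_\alpha}\sigma_\omega b(\omega)$. Averaging over both the signs and the batch gives
$$E\big(V_\alpha-|\Sigma_\alpha|\big)^2\le N_1E|\tilde Y|^2/\nu\le cD/L^3 .$$
Also $E|\Sigma_\alpha|^2=|b|_{T_\alpha}^2$ and $E|\Sigma_\alpha|^4\le3|b|_{T_\alpha}^4$. By the Paley–Zygmund and Chebyshev inequalities,
$$\Pr\big(|\Sigma_\alpha|\ge\tfrac12|b|_{T_\alpha}\big)\ge\tfrac3{16},\qquad\Pr\big(|\Sigma_\alpha|>5|b|_{T_\alpha}\big)\le\tfrac1{25}.$$

Put $t=(D/L)^{1/2}$. For large $n$, we have $V_\alpha\ge\frac12|b|_{T_\alpha}-t$ with probability at least $1/6$, and $V_\alpha>5|b|_{T_\alpha}+t$ with probability at most $1/20$. By Hoeffding's inequality, every score lies between these two limits, except on an event of probability at most $2|\mathscr A|e^{-cJ}\le1/2$. Outside that event,
$$\max_\alpha|b|_{T_\alpha}\le10|b|_{T_{\hat\alpha}}+4t,$$
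as required.

*Search by storage.* The polynomial $F^*-F_{j-1}$ has at most $(J+d)N_1$ terms, and its squared norm is at most $cD$. Since $N\le\rho^{-2}$ when $p>1/2$,
$$E(|\tilde Y|^2\mid\mathbf X')\le c(1+JN_1D)\le cL^{3d+2}D\rho^{-2}.$$
Let $\mathbf V$ be the covariance matrix of $(\tilde Y\bar e_\omega(\mathbf X'))_{\omega\in T_\alpha}$. The last display and $f\le2f_1$ give $\|\mathbf V\|_{\rm op}\le cL^{3d+2}D\rho^{-2}$. In addition, $\operatorname{tr}\mathbf V\le cN_1D\rho^{-2}$ and $|b|_{T_\alpha}^2\le cD$. By independence of the two batches,
$$E\big(V_\alpha-|b|^2_{T_\alpha}\big)^2\le\frac{2\|\mathbf V\|_{\rm op}|b|^2_{T_\alpha}}{\nu'}+\frac{\|\mathbf V\|_{\rm op}\operatorname{tr}\mathbf V}{\nu'^2}\le\frac{cD^2}{L^3}.$$
Thus each copy of $V_\alpha$ is within $D/L$ of $|b|^2_{T_\alpha}$ with probability at least $1-c/L$. By Hoeffding's inequality and a union bound, all scores have this accuracy with probability at least $1/2$. In that case $\max_\alpha|b|^2_{T_\alpha}\le|b|^2_{T_{\hat\alpha}}+2D/L$. □
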